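\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Multi-target detection without a model\\ for the target locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-target detection, where copies of an unknown signal of length $L$ are planted at unknown locations in a long noisy measurement. The first three autocorrelations of the measurement are known to determine the signal if the copies are well separated, or if their locations follow a Poisson law. We ask whether one can do without both separation and a model for the locations. We let the copies overlap, and let the locations form an unknown stationary binary process. We assume only that, given all other locations, a copy starts at any one position with probability at most $\theta$.

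We establish two sharp thresholds. Three autocorrelations determine a generic signal if $\theta<1/2$, and may fail to if $\theta=1/2$. They determine every signal with non-vanishing Fourier transform if $\theta\le cL^{-1/4}$, which allows on the order of $L^{3/4}$ copies to overlap at each entry. For $\theta=CL^{-1/4}$, a signal can be confused with its mirror image. At noise level $\sigma$, the sample complexity for generic signals scales as $\sigma^6$ for all $\theta<1/2$, as it does for well-separated copies, and jumps to $\sigma^8$ at $\theta=1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study \emph{multi-target detection} with a single target $x\in\R^L$. Let $s[i]\in\{0,1\}$ indicate whether an occurrence of $x$ starts at position $i\in\Z$. The data are the entries $y[0],\ldots,y[N-1]$ of
\begin{equation}\label{eq:model}
y=x\ast s+\varepsilon,\qquad \varepsilon[i]\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),
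\end{equation}
where the noise is independent of $s$ and $\sigma$ is known. We wish to estimate $x$, including when $\sigma$ is so large that no occurrence can be located.

Bendory, Boumal, Leeb, Levin and Singer~\cite{mtd} showed that the first three autocorrelations of $y$ determine $x$ in two situations. In the \emph{well-separated model}, the gaps between occurrences are long enough that short shifts never correlate two of them. In the \emph{Poisson model}, occurrences overlap, but their cross-terms can be computed and subtracted. The second model is introduced there on the grounds that, without separation, one needs further knowledge of the location distribution. This raises the question addressed here: \emph{if the occurrences overlap and the law of their locations is unknown, do three autocorrelations still determine the signal?}

At first sight they should not. Up to the noise bias, the bispectrum of $y$ is the bispectrum of $x$ times that of $s$. If the latter is unknown, each equation comes with its own nuisance parameter. We show that the answer is nevertheless positive over a large nonparametric class of location processes, and we find where it turns negative.

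\subsection*{Model for target distribution}

Some assumption is unavoidable. If occurrences always come in pairs at a fixed offset, no amount of data tells whether the target is one copy or the pair. We therefore require that no occurrence be too predictable from the others.

For $0<\theta<1$, let $\Sc(\theta)$ be the class of stationary binary processes $s$ with $p=\E s[0]>0$ and
\begin{equation}\label{eq:class}
\lambda[i]:=\mathbb P\big(s[i]=1\,\big|\,s[j],\ j\ne i\big)\le\theta\qquad\text{almost surely}.
\end{equation}
The average number of occurrences covering an entry of $y$ is the density $\gamma=pL\le\theta L$. No separation, mixing or parametric form is assumed. The class contains the following examples.

\paragraph{Inhomogeneous placement.} Draw any nonzero stationary intensity with values in $[0,\theta]$, and place occurrences independently according to it. Constant intensity gives the binary counterpart of the Poisson model. An intensity with values in $\{0,\theta\}$ gives a random thinning of an arbitrary stationary pattern.

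\paragraph{Repulsive placement.} A stationary Gibbs process with activity $z$ and arbitrary repulsive interactions satisfies~\eqref{eq:class} with $\theta=z/(1+z)$. For instance, non-overlapping occurrences separated by independent geometric gaps of parameter $\alpha$, as in~\cite{abraham}, have $z=\alpha(1-\alpha)^{-L}$.

\subsection*{Main results}

In the statements below, the true location process and any competing one are known only to lie in $\Sc(\theta)$.
\begin{enumerate}
\item If $\theta<1/2$, then for every location process, three autocorrelations identify almost every signal. This fails at $\theta=1/2$ (Theorem~\ref{thm:generic}).
\item If $\theta\le cL^{-1/4}$, they identify every signal whose Fourier transform does not vanish (Theorem~\ref{thm:all}). This fails at $\theta=CL^{-1/4}$ (Theorem~\ref{thm:counter}).
\item For ergodic locations with $\theta<1/2$, a generic signal can be estimated with error $O_P((1+\sigma^3)/\sqrt N)$. In the worst case over ergodic locations, the required length $N$ scales as $\sigma^6$ for $\theta<1/2$ and as $\sigma^8$ for $1/2\le\theta<1$ (Section~\ref{sec:alg}).
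\end{enumerate}

\section{Connection with cryo-electron microscopy and blind deconvolution}\label{sec:related}

Multi-target detection abstracts the task of reconstructing a molecule from cryo-electron microscopy (cryo-EM) micrographs without particle picking~\cite{toward}. In a micrograph, particles repel one another, aggregate, and follow the varying thickness of the ice. When they are too small to be picked, a proposed law for their locations is also hard to check. Guarantees that do not rely on such a law are therefore desirable.

Two works relax the separation condition of~\cite{mtd} while still forbidding overlaps. Lan et al.~\cite{lan} fit the signal together with the distribution of gaps, and observe the $\sigma^6$ scaling numerically. Abraham et al.~\cite{abraham} reduce the geometric-gap and hard-core models to a form of multi-reference alignment, and give numerical evidence that three moments suffice. Our results prove the $\sigma^6$ upper bound for generic signals in the stationary geometric-gap model whenever $\alpha<(1-\alpha)^L$, with an estimator that does not know the model. Other work treats lower bounds~\cite{balanov}, and off-grid locations with correlated noise~\cite{little}.

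Model~\eqref{eq:model} is also a blind deconvolution problem. For independent inputs, a classical approach is to find the inverse filter by extremizing a higher-order statistic of its output~\cite{donoho,shalvi}. For dependent inputs over a finite alphabet, Gamboa and Gassiat~\cite{gamboa} and Gassiat and Gautherat~\cite{gassiat} search for a filter whose output takes the right number of values. For two values this is a condition on four moments, and Proposition~\ref{prop:four} below is a version of their idea. In high noise, the fourth moment costs an extra factor $\sigma^2$ in data.

The closest work is that of Jaffe et al.~\cite{jaffe}, on linear mixtures of finitely many dependent binary variables. They observed that the identity $s^2=s$ makes each demixing vector an eigenvector of the whitened third moment tensor, and they assume non-degeneracy of the quadratic form that appears as our Hessian~\eqref{eq:hess}. The tensor typically has many other eigenvectors, which they discard by a goodness-of-fit test on the data, thereby using more than three moments. We start from the same identity. Our contribution is to determine when the three moments alone exclude every competing explanation.

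\section{Autocorrelation analysis}\label{sec:ac}

Signals are extended by zeros to $\Z$, and $\delta$ is the unit impulse. We write $\hat a(\omega)=\sum_\ell a[\ell]e^{-\ii\ell\omega}$. Lebesgue measure on the circle is normalized to have mass one, and dots denote derivatives. A sequence $a\in\ell^1$ is \emph{invertible} if $\hat a$ has no zeros; by Wiener's lemma, it then has a convolution inverse $a^{-1}\in\ell^1$. Almost every $x\in\R^L$ is invertible, because a zero of $\hat x$ gives a common root of the polynomial $X(\zeta)=\sum_\ell x[\ell]\zeta^\ell$ and its reversal. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

The autocorrelations of a stationary process $z$ are
\[
a_z^q[\ell_1,\ldots,\ell_{q-1}]=\E\{z[0]z[\ell_1]\cdots z[\ell_{q-1}]\}.
\]
We use all shifts, including those longer than $L$. With $u=x\ast s$,
\begin{equation}\label{eq:bias}
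\begin{split}
a_y^1&=a_u^1,\qquad a_y^2[\ell]=a_u^2[\ell]+\sigma^2\delta[\ell],\\
a_y^3[\ell_1,\ell_2]&=a_u^3[\ell_1,\ell_2]+\sigma^2a_u^1\big(\delta[\ell_1]+\delta[\ell_2]+\delta[\ell_1-\ell_2]\big).
\end{split}
\end{equation}
Since $\sigma$ is known, the autocorrelations of $y$ and of $u$ up to any given order determine each other.

Write $z\equiv_q z'$ if $z$ and $z'$ have the same autocorrelations of orders $1,\ldots,q$. This relation is preserved by $\ell^1$ filters. Given $s\in\Sc(\theta)$, we say that $q$ autocorrelations \emph{identify} $x$ if
\[
x'\in\R^L,\quad s'\in\Sc(\theta),\quad x'\ast s'\equiv_q x\ast s\quad\Longrightarrow\quad x'\text{ is a shift of }x.
\]
When $x[0]x[L-1]\neq0$, the conclusion means $x'=x$. Primed symbols such as $p'$ refer to $s'$.

\subsection{Second-order autocorrelations}

Let $\mu$ be the spectral measure of $s$, so that $a_s^2[\ell]=\int e^{\ii\ell\omega}d\mu$. It has mass $p$. Let $S$ be the density of its absolutely continuous part. The first lemma reduces identifiability to a question about one filter.

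\begin{lem}\label{lem:filter}
If $s\in\Sc(\theta)$, then $\int p/S\le1/(1-\theta)$; in particular, $S>0$ almost everywhere. Suppose also that $x$ is invertible, $s'\in\Sc(\theta)$, and $x'\ast s'\equiv_q x\ast s$ with $q\ge2$. Then $x'$ is invertible, and
\begin{equation}\label{eq:g}
s'\equiv_q g\ast s,\qquad\text{where }\ \hat g=\hat x/\hat x'.
\end{equation}
\end{lem}

\begin{proof}
By Kolmogorov's interpolation formula~\cite{kolmogorov}, the squared $L^2$ distance from $s[0]$ to the linear span of the other entries is $(\int1/S)^{-1}$. This is at least
\begin{equation}\label{eq:condvar}
\E(s[0]-\lambda[0])^2=\E\{\lambda[0](1-\lambda[0])\}\ge(1-\theta)p.
\end{equation}
Next, $|\hat x|^2S=|\hat x'|^2S'$ almost everywhere, so $\int|\hat x/\hat x'|\le(\int S')^{1/2}(\int1/S)^{1/2}<\infty$. A zero of $\hat x'$ would make this integral diverge.
\end{proof}

\subsection{Third-order autocorrelations}

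At third order, condition~\eqref{eq:class} yields the following inequality.

\begin{lem}\label{lem:key}
Let $s\in\Sc(\theta)$, let $e=s[\ell]$, and let $h=\sum_jh_js[j]$ with real summable coefficients. Then
\begin{equation}\label{eq:key}
\E\{eh^2\}\le\theta\,\E h^2+\frac{1-\theta}{p}\big(\E\{eh\}\big)^2.
\end{equation}
\end{lem}

\begin{proof}
The variable $h-h_\ell e$ depends only on the entries other than $s[\ell]$. By~\eqref{eq:class} and $e^2=e$,
\[
0\ge\E\{(e-\theta)(h-h_\ell e)^2\}=\E\{(e-\theta)h^2\}+(1-\theta)\big(ph_\ell^2-2h_\ell\E\{eh\}\big).
\]
The last bracket is at least $-(\E\{eh\})^2/p$.
\end{proof}

\section{Theory}\label{sec:theory}

Both of our guarantees rest on a dichotomy: two explanations of the same three autocorrelations either coincide or are far apart.

\begin{proposition}\label{prop:dich}
Let $\theta<1/2$ and $\kappa=\theta/(1-\theta)<1$. Let $s,s'\in\Sc(\theta)$ satisfy $s'\equiv_3g\ast s$ for an invertible $g\in\ell^1$. Then either $g$ is a shift of $\delta$, or
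\[
\E\{s[\ell]\,(g\ast s)[0]\}\le\kappa\min\{p,p'\}\qquad\text{for all }\ell.
\]
\end{proposition}

\begin{proof}
Put $e=s[\ell]$, $f=(g\ast s)[0]$, $e'=(g^{-1}\ast s')[\ell]$ and $f'=s'[0]$. The pairs $(e,f)$ and $(e',f')$ have the same joint moments up to order three, and $e$ and $f'$ are binary. With $v=\E\{ef\}$, it follows that
\[
\E\{ef^2\}=\E\{f'e'^2\}=v,\qquad\E f^2=p',\qquad\E e'^2=p.
\]
In particular, $0\le v\le\min\{p,p'\}$. Applying Lemma~\ref{lem:key} to $s$ and to $s'$ gives
\[
v\le\theta p'+(1-\theta)v^2/p,\qquad v\le\theta p+(1-\theta)v^2/p'.
\]
Assume $p'\le p$; the other case is symmetric. With $t=v/p\le1$, the first inequality implies $(1-t)(\theta-(1-\theta)t)\ge0$. Hence $t=1$ or $t\le\kappa$. If $t=1$, then $v=p=p'$ and $\E(e-f)^2=0$. Since $S>0$ almost everywhere, $g$ is then a shift of $\delta$. If $t\le\kappa$, the first inequality gives $v\le\theta p'+\theta v$, that is, $v\le\kappa p'$.
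\end{proof}

\subsection{Guarantees for generic signals}

Because of the dichotomy, a given location process admits only countably many filters $g$ in~\eqref{eq:g}. A generic signal is compatible with none of the nontrivial ones. This gives the following result, proved in Appendix~\ref{app:generic}.

\begin{thm}\label{thm:generic}
Let $\theta<1/2$ and $s\in\Sc(\theta)$. Three autocorrelations identify every $x\in\R^L$ outside a set of Lebesgue measure zero, which may depend on the law of $s$. For every $L\ge2$, this is false at $\theta=1/2$.
\end{thm}

\subsection{Guarantees for all invertible signals}

The exceptional set in Theorem~\ref{thm:generic} depends on the unknown law of $s$. For smaller $\theta$ it can be replaced by an explicit condition on the signal. The proof is in Appendix~\ref{app:all}.

\begin{thm}\label{thm:all}
There is an absolute constant $c>0$ such that, if $\theta\le cL^{-1/4}$, then for every $s\in\Sc(\theta)$, three autocorrelations identify every invertible $x\in\R^L$.
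\end{thm}

The exponent arises as follows. Suppose that $p'=p$ and that $g$ spreads unit energy over $L$ entries. Such a filter destroys the skewness contributed by individual occurrences, yet $g\ast s$ must have third moment $p$. The missing skewness has to come from $g\ast\lambda$. This process has second moment $O(\theta p)$ and amplitude $O(\theta\sqrt L)$, hence third moment $O(\theta^2\sqrt L\,p)$. That is too little unless $\theta$ is at least of order $L^{-1/4}$.

\subsection{Limitations of three autocorrelations}

At that scale, dependence between locations can indeed imitate another signal exactly. The construction is given in Appendix~\ref{app:counter}.

\begin{thm}\label{thm:counter}
There is an absolute constant $C$ such that, for all sufficiently large $L$, there are an invertible $x\in\R^L$ and ergodic processes $s,s'\in\Sc(CL^{-1/4})$ with the following property. The reversed signal $x'[i]=x[L-1-i]$ is not a shift of $x$, and $x'\ast s'\equiv_3x\ast s$.
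\end{thm}

One more autocorrelation removes all such ambiguities. As noted in Section~\ref{sec:related}, the idea is that of~\cite{gamboa,gassiat}.

\begin{proposition}\label{prop:four}
For every $\theta<1$ and $s\in\Sc(\theta)$, four autocorrelations identify every invertible $x\in\R^L$.
\end{proposition}

\begin{proof}
By~\eqref{eq:g} with $q=4$, the variable $f=(g\ast s)[0]$ satisfies $\E(f^2-f)^2=0$, so it is binary. Let $m\ge|\ell|$. With probability at least $p(1-\theta)^{2m}$, the only nonzero entry of $s$ in $[-m,m]$ is $s[-\ell]$. On this event, $|f-g[\ell]|\le\sum_{|j|>m}|g[j]|$. Hence $g[\ell]\in\{0,1\}$ for all $\ell$. The same holds for $g^{-1}$. The sums of these two sequences have product one, so $g$ is a shift of $\delta$.
\end{proof}

\section{Estimation and sample complexity}\label{sec:alg}

Let $b^q$ be the estimate of $a_u^q$ obtained by substituting the empirical autocorrelations of the zero-padded observation into~\eqref{eq:bias}. We estimate $x$ in two steps.

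First, choose $(x',s')\in\R^L\times\Sc(\theta)$ to minimize, to within $1/N$,
\begin{equation}\label{eq:pilot}
\sum_{q=1}^3\ \sum_{\ell\in\Z^{q-1}}2^{-\|\ell\|_1}\min\big\{1,\,|a^q_{x'\ast s'}[\ell]-b^q[\ell]|\big\}.
\end{equation}
We call this $x'$ the \emph{pilot}. Second, for invertible $z\in\R^L$, put $w=z^{-1}$ and
\begin{equation}\label{eq:J}
J_N(z)=\frac13\sum_{i,j,k}w[i]w[j]w[k]\,b^3[i-j,i-k]-\frac12\sum_{i,j}w[i]w[j]\,b^2[i-j].
\end{equation}
This is the debiased average of $f^3/3-f^2/2$ over the deconvolved data $f=w\ast y$. It has $L$ variables, none of which describes the locations. Let $x_N$ be the critical point of $J_N$ nearest to the pilot, or the pilot itself if there is no unique such point.

\begin{thm}\label{thm:rate}
Fix an ergodic $s\in\Sc(\theta)$ and an invertible $x$ with $x[0]x[L-1]\ne0$. Let $N\to\infty$, with $\sigma$ allowed to depend on $N$.
\begin{enumerate}
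\item[(a)] If $\theta<1/2$, three autocorrelations identify $x$, and $\sigma^6/N\to0$, then
\[
\|x_N-x\|=O_P\big((1+\sigma^3)/\sqrt N\big).
\]
\item[(b)] If $\theta<1$ and $\sigma^8/N\to0$, the pilot that also matches the fourth autocorrelation converges to $x$ in probability.
\end{enumerate}
\end{thm}

The implied constant depends on $x$ and the law of $s$. No mixing rate is needed, although the empirical autocorrelations of $s$ may converge arbitrarily slowly. The reason is that $s^2=s$ holds for each realization. Both exponents are optimal.

\begin{proposition}\label{prop:lower}
Let $s$ have i.i.d.\ Bernoulli$(p)$ entries, fix $x\ne0$, and let $\sigma\to\infty$. The total variation distance between the laws of the data under $x$ and under its reversal tends to zero if $N/\sigma^6\to0$. For $p=1/2$, it tends to zero if $N/\sigma^8\to0$.
\end{proposition}

These two results are proved in Appendices~\ref{app:rate} and~\ref{app:lower}.

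\section{Summary}

Autocorrelation analysis of order three requires neither separated occurrences nor a parametric law for their locations. A bound $\theta$ on the conditional probability of an occurrence suffices. The critical value of $\theta$ is $1/2$ for generic signals, and of order $L^{-1/4}$ for all invertible signals. For generic signals and $\theta<1/2$, ignorance of the location law does not change the $\sigma^6$ scaling of the sample complexity.

Our analysis concerns one signal in one dimension, with a known noise level. It is also statistical rather than computational: we do not claim that the pilot~\eqref{eq:pilot} can be found efficiently. The main step toward cryo-EM would be to allow rotations or several signals. In those models the locations are no longer a linear function of the clean measurement, so Lemma~\ref{lem:key} does not apply directly.

\appendix

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

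Let $\mathcal G$ be the set of invertible $g\in\ell^1$ such that $g\ast s\equiv_3s_g$ for some $s_g\in\Sc(\theta)$. It depends only on $\theta$ and the law of $s$. For $g\in\mathcal G$, let $f_g$ be the random variable $(g\ast s)[0]$ divided by its $L^2$ norm, which is $(\E s_g[0])^{1/2}$.

If $g,h\in\mathcal G$, then $s_h\equiv_3(h\ast g^{-1})\ast s_g$ and
\[
\E\{s_g[0]\,(h\ast g^{-1}\ast s_g)[0]\}=\E\{(g\ast s)[0]\,(h\ast s)[0]\}.
\]
By Proposition~\ref{prop:dich}, either $h$ is a shift of $g$, or $\E\{f_gf_h\}\le\kappa$. In the latter case, $\E(f_g-f_h)^2\ge2-2\kappa>0$. The space of square-integrable functions of $s$ is separable, so $\mathcal G$ is countable.

Whenever $g\in\mathcal G$ is such that $\hat g$ is a rational function of $\zeta=e^{-\ii\omega}$ with a zero in $\mathbb C\setminus\{0\}$, fix one such zero $\zeta_g$. Discard all $x$ for which $X(\zeta_g)=0$ for some $g$. This is a countable union of proper subspaces. Discard also the signals that are not invertible or have $x[0]x[L-1]=0$. The discarded set has measure zero.

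Take a remaining $x$, and suppose $x'\ast s'\equiv_3x\ast s$ with $s'\in\Sc(\theta)$. Let $X'$ be the polynomial of $x'$. By Lemma~\ref{lem:filter}, $X/X'$ is the transform of some $g\in\mathcal G$. It has no zero in $\mathbb C\setminus\{0\}$, since $X$ would otherwise vanish at $\zeta_g$. As $X(0)\neq0$, the ratio $X'/X$ is a polynomial. As $\deg X=L-1$, it is constant. Thus $s'\equiv_3ts$ for a scalar $t\ne0$, and $p'=tp=t^2p$ forces $t=1$.

For the last assertion, let $s$ have i.i.d.\ Bernoulli$(1/2)$ entries. Then $x\ast s$ has mean $\hat x(0)/2$, centered spectral density $|\hat x|^2/4$, and zero third cumulants. These are unchanged when $x$ is reversed. For $L\ge2$, almost no signal is a shift of its reversal. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

We first show that filters of moderate $\ell^1$ norm see almost the same third moment as they would for independent locations.

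\begin{lem}\label{lem:cubic}
Let $s\in\Sc(\theta)$. Let $a$ be real, with $\|\hat a\|_\infty\le2$ and $\beta:=\theta^2\|a\|_1\le1$. Then
\[
\Big|\E\{(a\ast s)[0]^3\}-p\sum_\ell a[\ell]^3\Big|\le Cp\,(\beta^{1/3}+\theta^{1/2}).
\]
\end{lem}

\begin{proof}
Write $a_\ell=a[-\ell]$, and set $f=\sum_\ell a_\ell s[\ell]$, $f_\ell=f-a_\ell s[\ell]$ and $\Lambda=\sum_\ell a_\ell\lambda[\ell]$. The process $\lambda$ is stationary, with $\E\lambda[0]=p$ and $\E\lambda[0]^2\le\theta p$. The bound on $\hat a$ gives $\sum a_\ell^2\le4$, $\E f^2\le4p$ and $\E\Lambda^2\le4\theta p$. Also $|\Lambda|\le\theta\|a\|_1$. Therefore
\begin{equation}\label{eq:small}
\E|\Lambda|^3\le4\beta p,\qquad\E\{\lambda[\ell]\,|f_\ell|\}\le4\theta^{1/2}p.
\end{equation}
Let $\phi$ be continuous. Conditioning $(s[\ell]-\lambda[\ell])\phi(f)$ on the entries other than $s[\ell]$, and summing against $a_\ell$, gives a discrete form of the Georgii--Nguyen--Zessin identity~\cite{nguyen}:
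\begin{equation}\label{eq:gnz}
\E\{f\phi(f)\}=\E\{\Lambda\phi(f)\}+\sum_\ell a_\ell\,\E\big\{\lambda[\ell](1-\lambda[\ell])\big(\phi(f_\ell+a_\ell)-\phi(f_\ell)\big)\big\}.
\end{equation}
First take $\phi(t)=t|t|$, for which $|\phi(t+a)-\phi(t)|\le2|a||t|+a^2$. By~\eqref{eq:small} and H\"older's inequality,
\[
\E|f|^3\le(4\beta p)^{1/3}(\E|f|^3)^{2/3}+Cp,
\]
so $\E|f|^3\le Cp$. Now take $\phi(t)=t^2$. The first term on the right of~\eqref{eq:gnz} is $O(\beta^{1/3}p)$, again by H\"older's inequality. The second is
\[
\E\{\lambda[0](1-\lambda[0])\}\sum_\ell a_\ell^3+O(\theta^{1/2}p)=p\sum_\ell a_\ell^3+O(\theta^{1/2}p).\qedhere
\]
\end{proof}

Let $\epsilon>0$ be a small absolute constant, and assume $\theta\le\epsilon^4L^{-1/4}$. The constants $C$ below do not depend on $\epsilon$. Suppose $x'\ast s'\equiv_3x\ast s$, and let $g$ be as in~\eqref{eq:g}. Both signals are invertible, so by symmetry we may assume $p'\le p$. Put $G=(p/p')^{1/2}\hat g$, so that
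\begin{equation}\label{eq:G}
|G|^2\,d\mu/p=d\mu'/p'.
\end{equation}
The $\ell^1$ norm of $g$ may be too large for Lemma~\ref{lem:cubic}. We fix this by removing a small set of frequencies.

\paragraph{The spectra are nearly flat.} We have $\int S/p\le1$. By Lemma~\ref{lem:filter} and the Cauchy--Schwarz inequality, $\int S/p\ge1-\theta$ and
\[
\Big(\int|S/p-1|\Big)^2\le\int\Big(\frac Sp+\frac pS-2\Big)\le\frac{\theta}{1-\theta}.
\]
Hence $\mu/p$ is within $C\theta^{1/2}\le C\epsilon^2$ of Lebesgue measure in total variation, and so is $\mu'/p'$. By~\eqref{eq:G} and Markov's inequality, the set where $||G|-1|\ge\epsilon$ has measure at most $C\epsilon$.

\paragraph{A cutoff.} Define the closed symmetric set
\[
D=\big\{\omega:\ ||G(\omega)|-1|\ge\epsilon\ \text{ or }\ |\dot G(\omega)|\ge L/\epsilon\big\}.
\]
The real and imaginary parts of $G$ are ratios of real trigonometric polynomials of degree less than $L$. Each is therefore constant or takes every value at most $2L$ times. By the change of variables formula, $\int_{\{|G|\le2\}}|\dot G|\le CL$. Thus $D$ has measure at most $C\epsilon$. After clearing denominators, $D$ is defined by three inequalities between trigonometric polynomials of degree $O(L)$, so it has at most $CL$ components.

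Define real sequences $\chi$ and $b$ by
\[
\hat\chi(\omega)=\min\{1,(L/\epsilon)\operatorname{dist}(\omega,D)\},\qquad\hat b=\hat\chi\,G,
\]
with $\hat\chi=1$ if $D$ is empty. The set $D^+=\{\hat\chi\ne1\}$ has measure at most $C\epsilon$. Both $\hat\chi$ and $\hat b$ are bounded by $1+\epsilon$ and are Lipschitz with constant $3L/\epsilon$. For any sequence $a$ and $M\ge1$, applying Cauchy--Schwarz separately to $|\ell|\le M$ and $|\ell|>M$ gives
\[
\|a\|_1\le CM^{1/2}\|a\|_2+CM^{-1/2}\Big(\sum_\ell\ell^2a[\ell]^2\Big)^{1/2}.
\]
With $M=L/\epsilon$ we obtain $\|\chi\|_1,\|b\|_1\le C(L/\epsilon)^{1/2}$. Lemma~\ref{lem:cubic} thus applies to both sequences, with $\beta^{1/3}+\theta^{1/2}\le C\epsilon$.

\paragraph{A large coefficient.} Since $\chi\ast s'\equiv_3(p'/p)^{1/2}\,b\ast s$, comparing third moments gives
\[
\sum_\ell\chi[\ell]^3+O(\epsilon)=(p'/p)^{1/2}\Big(\sum_\ell b[\ell]^3+O(\epsilon)\Big).
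\]
The left side is at least $1-C\epsilon$, because $\chi[0]\ge1-C\epsilon$ and $\|\chi\|_2\le1$. Since $p'\le p$, it follows that $\sum b[\ell]^3\ge1-C\epsilon$. As $\|b\|_2\le1+\epsilon$, some $\ell$ has $b[\ell]\ge1-C\epsilon$. For this $\ell$,
\[
\frac{\E\{s[-\ell]\,(g\ast s)[0]\}}{\sqrt{pp'}}=\int\hat b\,e^{\ii\ell\omega}\,\frac{d\mu}p+\int(1-\hat\chi)\,G\,e^{\ii\ell\omega}\,\frac{d\mu}p.
\]
The first integral is $b[\ell]+O(\epsilon^2)$. By~\eqref{eq:G}, the second has modulus at most
\[
\big(\mu(D^+)/p\big)^{1/2}\big(\mu'(D^+)/p'\big)^{1/2}\le C\epsilon.
\]
The sum is at least $1-C\epsilon$, which exceeds $\kappa$ for small $\epsilon$. By Proposition~\ref{prop:dich}, $g$ is a shift of $\delta$. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We take for $x$ a chirp, so that $g$ is an all-pass filter with small entries. We then construct two bispectra, related by $g$, that both respect the identity $s^2=s$. Finally, we realize them by small fluctuations of the intensity. Throughout, $n=\lfloor(L-1)/2\rfloor$ is large.

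\subsection{The signal}

Let $\varphi(\omega)=\omega(\pi-|\omega|)/(2\pi)$ on $[-\pi,\pi]$, extended periodically. It is odd and continuously differentiable, with $|\dot\varphi|\le1/2$. Its second derivative is $1/\pi$ on $(-\pi,0)$ and $-1/\pi$ on $(0,\pi)$. For $t\ge1$, let $h_t$ be the real sequence with $\hat h_t=e^{\ii t\varphi}$. Then
\begin{equation}\label{eq:chirp}
|h_t[\ell]|\le Ct^{-1/2}\ \text{ for all }\ell,\qquad|h_t[\ell]|\le Ct|\ell|^{-3}\ \text{ for }|\ell|\ge t.
\end{equation}
To see this, write $h_t[\ell]=\int e^{\ii\psi}$ with $\psi=t\varphi+\ell\omega$. Van der Corput's lemma~\cite[Chapter~VIII]{stein} states that the integral of $e^{\ii\psi}$ over an interval on which $|\ddot\psi|\ge\tau$ is $O(\tau^{-1/2})$. This gives the first bound. For the second, note that $|\dot\psi|\ge|\ell|/2$. One integration by parts over the circle leaves the amplitude $\ddot\psi/\dot\psi^2$. A second one, on each half circle, gives boundary terms $O(t|\ell|^{-3})$ and an integral $O(t^2\ell^{-4})$.

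Shifting a signal does not change the autocorrelations, so we may work on $[-n,n]$. Let $x$ be the restriction of $h_{n/2}$ to this interval, and let $x'[i]=x[-i]$.

The norm $\|a\|_*=\sum_\ell(1+|\ell|/n)|a[\ell]|$ is submultiplicative under convolution. By~\eqref{eq:chirp}, $\|h_{n/2}\|_*,\|h_n\|_*\le Cn^{1/2}$ and $\|x-h_{n/2}\|_*\le C/n$. The inverse of $h_{n/2}$ is its reversal. Hence $x=h_{n/2}\ast v_0$ with $\|v_0-\delta\|_*\le Cn^{-1/2}$, and $x$ is invertible. The filter $g$ with $\hat g=\hat x/\hat x'=\hat x/\overline{\hat x}$ decays exponentially and satisfies
\begin{equation}\label{eq:allpass}
|\hat g|=1,\qquad\hat g(0)=1,\qquad g=h_n\ast v\ \text{ with }\ \|v-\delta\|_*\le Cn^{-1/2}.
\end{equation}
In particular, $\|v\|_1\le2$ and $\|g-h_n\|_*\le C$. Together with~\eqref{eq:chirp}, these two bounds give
\begin{equation}\label{eq:flat}
\max_i\sum_{j\in\Z}|g[i+jn]|\le Cn^{-1/2},\qquad\sum_{|\ell|>n}|\ell|\,|g[\ell]|\le Cn.
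\end{equation}
Thus $g$ is not a shift of $\delta$, and $x'$ is not a shift of $x$.

Equip the torus $\omega_1+\omega_2+\omega_3=0$ with its uniform probability measure, and abbreviate the point $(\nu,\omega,-\nu-\omega)$ to $(\nu,\omega)$. For $\nu\in[-\pi,\pi]$, define
\begin{gather*}
\Gamma=\hat g(\omega_1)\hat g(\omega_2)\hat g(\omega_3),\qquad m(\nu)=\int\Gamma(\nu,\omega)\,d\omega,\\
r(\nu)=(1-|m(\nu)|^2)^{1/2},\qquad d(\nu)=\min\{1,n|\nu|\}.
\end{gather*}

\begin{lem}\label{lem:Gamma}
We have $\|m\|_2\le Cn^{-1/2}$, $|\Gamma(\nu,\omega)-1|\le Cd(\nu)$, and $r(\nu)\ge c\,d(\nu)$.
\end{lem}

\begin{proof}
Since $m(\nu)=\hat g(\nu)\sum_\ell g[\ell]^2e^{\ii\ell\nu}$, we have $\|m\|_2\le\|g\|_\infty\|g\|_2\le Cn^{-1/2}$. The second bound holds because $\Gamma(0,\omega)=1$ and, by~\eqref{eq:allpass}, $\hat g$ is Lipschitz with constant $Cn$.

For the third, note that $r(\nu)$ is the $L^2$ distance from $\Gamma(\nu,\cdot)$ to the constants. The function $\hat v$ is unimodular, equals one at zero, is within $Cn^{-1/2}$ of one, and is Lipschitz with constant $Cn^{1/2}$. So $\Gamma(\nu,\omega)$ differs by at most $Cn^{-1/2}d(\nu)$ from
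\[
\exp\big(\ii n(\varphi(\nu)+\varphi(\omega)-\varphi(\omega+\nu))\big),
\]
and it suffices to treat this function of $\omega$. By symmetry, assume $\nu>0$. If $\nu\le\pi/2$, its phase is linear on $[0,\pi/2]$ with slope $n\nu/\pi$, so its distance to the constants is at least $c\min\{1,n\nu\}$. If $\nu\ge\pi/2$, its phase has second derivative $2n/\pi$ on $(-\pi/2,0)$. Its mean on that interval is then $O(n^{-1/2})$, and the distance is at least $c$.
\end{proof}

\subsection{The two bispectra}

A function $B$ is \emph{Hermitian} if negating its arguments conjugates it. A square-integrable Hermitian $B$ on the torus is the transform of the real shift-invariant array
\[
T[i,j,k]=\iint B\,e^{\ii(i\omega_1+j\omega_2+k\omega_3)}.
\]
Filtering all three indices by $g$ multiplies $B$ by $\Gamma$. Moreover, $T[\ell,0,0]=\delta[\ell]$ for all $\ell$ if and only if
\begin{equation}\label{eq:marginal}
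\int B(\nu,\omega)\,d\omega=1\qquad\text{for almost every }\nu.
\end{equation}
Call $B$ \emph{diagonal} if it is a sum of square-integrable functions of a single $\omega_j$. Its array then vanishes whenever $i,j,k$ are distinct.

\begin{lem}\label{lem:bispectra}
There is a symmetric, Hermitian, square-integrable $B$ such that both $B$ and $B'=\Gamma B$ satisfy~\eqref{eq:marginal} and, up to diagonal terms,
\begin{equation}\label{eq:form}
B=\bar\Gamma+(\bar\Gamma-1)\sum_{j=1}^3\rho(\omega_j),\qquad B'=\Gamma+(\Gamma-1)\sum_{j=1}^3\rho'(\omega_j).
\end{equation}
Here $\rho$ and $\rho'$ are Hermitian, and $\|d\cdot\rho\|_2,\|d\cdot\rho'\|_2\le Cn^{-1/2}$.
\end{lem}

\begin{proof}
We seek $B=1+\bar\Gamma+R$ with $R$ symmetric. The two constraints read $\int R\,d\omega=-\bar m$ and $\int\Gamma R\,d\omega=-m$. They become dependent as $\nu\to0$, so we orthonormalize them. Let
\[
k_j=\frac{\bar\Gamma-\bar m(\omega_j)}{r(\omega_j)},\qquad j=1,2,3.
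\]
For fixed $\omega_j\ne0$, the function $k_j$ has mean zero and norm one. By Lemma~\ref{lem:Gamma}, $|k_j|\le C$ and $|1-m|\le Cr$. Treating $|m|\ge1/2$ and $|m|<1/2$ separately, we also get $|k_j-\bar\Gamma|\le C|m(\omega_j)|$. The constraints are equivalent to
\[
\int R\,d\omega=t_1:=-\bar m,\qquad\int R\,\bar k_1\,d\omega=t_2:=-m\,(1-\bar m)/r,
\]
and $\|t_1\|_2+\|t_2\|_2\le Cn^{-1/2}$.

For Hermitian $\alpha,\beta\in L^2$, let $F_j=\alpha(\omega_j)+\beta(\omega_j)k_j$ and $\mathcal A(\alpha,\beta)=F_1+F_2+F_3$. The operator $\mathcal A$ maps into the real Hilbert space of symmetric Hermitian functions, and its adjoint is $\mathcal A^*R=3(\int R\,d\omega,\int R\bar k_1\,d\omega)$.

We claim that $\mathcal A$ is bounded below. Normalize so that $\|\alpha\|_2^2+\|\beta\|_2^2=1$; then $\|F_j\|_2=1$. The variables $\omega_1,\omega_2$ are independent. Hence replacing $k_1$ and $k_2$ by $\bar\Gamma$ changes $\langle F_1,F_2\rangle$ by at most $C\|\beta m\|_1\le Cn^{-1/2}$. After the replacement, the inner product is
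\[
\Big|\int\alpha\Big|^2+\Big|\int\beta\Big|^2+2\operatorname{Re}\iint\alpha(\omega_1)\bar\beta(\omega_2)\,\Gamma.
\]
Expanding $\hat g(\omega_3)$ and using Parseval's identity,
\[
\Big|\iint\alpha(\omega_1)\bar\beta(\omega_2)\,\Gamma\Big|=\Big|\sum_\ell g[\ell]\int\alpha\hat g\,e^{\ii\ell\omega}\int\bar\beta\hat g\,e^{\ii\ell\omega}\Big|\le\|g\|_\infty\le Cn^{-1/2}.
\]
Therefore $\|\mathcal A(\alpha,\beta)\|_2^2\ge3-Cn^{-1/2}\ge1$, as claimed.

Now take $(\alpha,\beta)=3(\mathcal A^*\mathcal A)^{-1}(t_1,t_2)$ and $R=\mathcal A(\alpha,\beta)$. The constraints hold, and $\|\alpha\|_2+\|\beta\|_2\le Cn^{-1/2}$. With $\rho=\beta/r$ and $\alpha_0=\alpha+(1-\bar m)\rho$, we have
\[
R=\sum_j\big(\alpha_0(\omega_j)+(\bar\Gamma-1)\rho(\omega_j)\big).
\]
This gives~\eqref{eq:form} with $\rho'=\alpha_0-\rho$, the diagonal term being $1+\sum_j\alpha_0(\omega_j)$ in both cases. The norm bounds follow from $d\le Cr$ and $|1-m|\le Cr$.
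\end{proof}

\subsection{Prescribing third moments}

A bounded stationary process $\eta$ \emph{realizes} a symmetric array $T$, or its transform, if for all distinct $i,j,k$,
\[
\E\eta[i]=0,\qquad\E\{\eta[i]\eta[j]\}=0,\qquad\E\{\eta[i]\eta[j]\eta[k]\}=T[i,j,k].
\]
Diagonal terms play no role in this definition. A sum of independent processes realizes the sum of their arrays, and $a\eta$ realizes $a^3T$.

The next lemma uses the identity $\E\{\sign Z_1\sign Z_2\}=\frac2\pi\arcsin\E\{Z_1Z_2\}$ for jointly Gaussian standard variables. Undoing the arcsine by an entrywise sine is Krivine's device~\cite{krivine}.

\begin{lem}\label{lem:realize}
Let $K[i,j,t]$ be real, shift-invariant and symmetric in $i,j$, with $\sum_{i,j}|K[i,j,0]|<\infty$. Suppose that, for every $M\in\{\pm1\}^\Z$, the matrix
\[
A_M[i,j]=\sum_tK[i,j,t]M[t]
\]
has norm at most one on $\ell^2(\Z)$. For real $b\in\ell^2$, let $K_b[i,j,k]=\sum_tK[i,j,t]\,b[k-t]$. Then $K_b[i,j,k]+K_b[j,k,i]+K_b[k,i,j]$ is realized by a process that is bounded by $C\|b\|_2^{1/3}$ and is a shift-equivariant function of an i.i.d.\ sequence.
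\end{lem}

\begin{proof}
By scaling, assume $\|b\|_2=2/\pi$. Then $\tilde b=\sin(\pi b/2)$, taken entrywise, has $\|\tilde b\|_2\le1$. Let $w_1,w_2,w_3$ be independent standard Gaussian white noises, and set
\[
\xi[k]=\sign w_1[k],\qquad M[t]=\sign\Big(\sum_k\tilde b[k-t]w_1[k]+(1-\|\tilde b\|_2^2)^{1/2}w_2[t]\Big).
\]
Then $\xi$ is i.i.d., $\E M[t]=0$, and $\E\{\xi[k]M[t]\}=b[k-t]$.

Let $A$ be $A_M$ with its diagonal set to zero, so that $\|A\|\le2$. By Schur's inequality, the operator norm is submultiplicative under entrywise products. The entrywise sine therefore satisfies $\|\sin(\pi A/8)\|\le\sinh(\pi/4)<1$. So $\Sigma=I+\sin(\pi A/8)$ is positive definite with unit diagonal. Put $\xi'=\sign(\Sigma^{1/2}w_3)$. Conditionally on $w_1,w_2$, the odd moments of $\xi'$ vanish, and $\xi'[i]\xi'[j]$ has mean $A_M[i,j]/4$ for $i\ne j$.

Consequently, $\xi+\xi'$ is centered and uncorrelated. In its third moment at distinct indices, only terms with two factors $\xi'$ survive, and $\E\{\xi'[i]\xi'[j]\xi[k]\}=K_b[i,j,k]/4$. The required process is $4^{1/3}(\xi+\xi')$.
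\end{proof}

\begin{lem}\label{lem:eta}
Each of $B$ and $B'$ is realized by an ergodic process bounded by $C_1n^{-1/6}$, where $C_1$ is an absolute constant.
\end{lem}

\begin{proof}
We treat $B'$. The argument for $B$ is the same with $g$ reversed, which conjugates $\Gamma$.

\emph{The term $\Gamma$.} Let $\zeta_j$ be i.i.d., equal to $1$ with probability $1/3$ and to $-1/2$ otherwise, so that $\E\zeta_j=0$ and $\E\zeta_j^3=1/4$. Let $U$ be independent and uniform on $\{0,\ldots,n-1\}$. The process
\[
\eta_0[i]=(4n)^{1/3}\sum_j\zeta_j\,g[i-U-jn]
\]
is stationary and ergodic, and by~\eqref{eq:flat} it is bounded by $Cn^{-1/6}$. Its covariance is a multiple of $\sum_tg[i-t]g[j-t]=\delta[i-j]$. Its third moment is $\sum_tg[i-t]g[j-t]g[k-t]$, whose transform is $\Gamma$.

\emph{The remaining terms.} Define real sequences $b_1,b_2$ by
\[
\hat b_1=\hat g\rho'\,\mathbf 1_{\{|\nu|>1/n\}},\qquad\hat b_2=n(1-e^{\ii\nu})\,\hat g\rho'\,\mathbf 1_{\{|\nu|\le1/n\}}.
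\]
Both have $\ell^2$ norm at most $\|d\cdot\rho'\|_2\le Cn^{-1/2}$. Up to the diagonal term $((\hat g-1)\rho'-\hat b_1)(\omega_3)$, which is square-integrable because $|\hat g-1|\le Cd$,
\begin{equation}\label{eq:split}
(\Gamma-1)\rho'(\omega_3)=\hat g(\omega_1)\hat g(\omega_2)\,\hat b_1(\omega_3)+\frac{\hat g(\omega_1)\hat g(\omega_2)-1}{n(1-e^{\ii\omega_3})}\,\hat b_2(\omega_3).
\end{equation}
The coefficients of $\hat b_1$ and $\hat b_2$ are the transforms of
\begin{align*}
K_1[i,j,t]&=g[i-t]g[j-t],\\
K_2[i,j,t]&=\frac1n\sum_{\tau\ge t}\big(g[i-\tau]g[j-\tau]-\delta[i-\tau]\delta[j-\tau]\big).
\end{align*}
Both arrays decay exponentially in $(i-t,j-t)$; for $K_2$, this uses that the sum over all $\tau\in\Z$ is zero. We check that they satisfy the norm hypothesis of Lemma~\ref{lem:realize} up to a constant factor.

Let $Q[i,t]=g[i-t]$, an orthogonal operator. For $K_1$, the matrix $A_M=Q\operatorname{diag}(M)Q^\top$ has norm one. For $K_2$, write $M[t]=F[t]-F[t-1]$. Summation by parts gives
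\[
A_M=\frac1n\,ZQ^\top,\qquad Z[i,t]=g[i-t]\,(F[t]-F[i]),
\]
where $|F[t]-F[i]|\le|t-i|$. By~\eqref{eq:flat}, the part of $Z$ with $|i-t|>n$ has absolute row and column sums at most $Cn$, hence norm at most $Cn$. The rest of $Z$ is the commutator of $\operatorname{diag}(F)$ with the band $|i-t|\le n$ of $Q$, and this band has norm at most $C$ by~\eqref{eq:flat}. Cut $\Z$ into blocks of length $n$. The commutator is block tridiagonal. In each of its blocks we may subtract a constant from $F$ so that $|F|\le2n$ there. Each block thus has norm at most $Cn$. Hence $\|Z\|\le Cn$ and $\|A_M\|\le C$.

By Lemma~\ref{lem:realize}, the cyclic sums of the two terms in~\eqref{eq:split} are realized by processes $\eta_1,\eta_2$ bounded by $Cn^{-1/6}$. Take $\eta_0,\eta_1,\eta_2$ independent. Their sum realizes $B'$. It is ergodic because the product of an ergodic process with an independent i.i.d.\ sequence is ergodic.
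\end{proof}

\subsection{The location processes}

Let $p=C_1^{3/2}n^{-1/4}<1/2$ and $\kappa_3=p(1-p)(1-2p)\le p$. Let $\eta$ realize $B$ as in Lemma~\ref{lem:eta}, so that $|\kappa_3^{1/3}\eta|\le p$. Given $\eta$, draw the $s[i]$ independently with success probabilities $p+\kappa_3^{1/3}\eta[i]\in[0,2p]$. Then $s$ is ergodic and belongs to $\Sc(2p)$. It has mean $p$ and covariance $p(1-p)\delta$.

At distinct indices, the third central moment of $s$ is $\kappa_3T$, where $T$ is the array of $B$. At repeated indices, the identity $(s[0]-p)^2=(1-2p)(s[0]-p)+p(1-p)$ and~\eqref{eq:marginal} give
\[
\E\{(s[\ell]-p)(s[0]-p)^2\}=\kappa_3\delta[\ell]=\kappa_3T[\ell,0,0].
\]
So the full array of third central moments has transform $\kappa_3B$.

Construct $s'$ in the same way from $B'$. By~\eqref{eq:allpass}, $g\ast s$ has mean $p$ and covariance $p(1-p)\delta$, and its third central moments have transform $\kappa_3\Gamma B=\kappa_3B'$. Hence $s'\equiv_3g\ast s$. Convolving with $x'$ gives $x'\ast s'\equiv_3x\ast s$. \qed

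\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In this appendix, constants may depend on $x$ and the law of $s$. Let $\epsilon_N=(1+\sigma^3)/\sqrt N$, and let
\[
\bar a^q[\ell]=\frac1N\sum_{i=0}^{N-1}u[i]u[i+\ell_1]\cdots u[i+\ell_{q-1}],
\]
computed from the bounded process $u=x\ast s$ on all of $\Z$. Let $q\le3$ and condition on $s$. The mean of $b^q[\ell]$ differs from $\bar a^q[\ell]$ by boundary terms of size $O((1+\sigma^2)\|\ell\|_1/N)$. Its variance is $O(\epsilon_N^2)$, since each summand shares noise variables with a bounded number of others. Therefore
\begin{equation}\label{eq:noise}
\E\big|b^q[\ell]-\bar a^q[\ell]\big|\le C(1+\|\ell\|_1)\,\epsilon_N.
\end{equation}
By the ergodic theorem, $\bar a^q[\ell]\to a_u^q[\ell]$ almost surely.

\paragraph{The pilot is consistent.} At the true pair, the criterion~\eqref{eq:pilot} tends to zero in probability. By the triangle inequality, it suffices to prove a deterministic statement: if $s_k\in\Sc(\theta)$ and the first three autocorrelations of $u_k=z_k\ast s_k$ converge entrywise to those of $u$, then the signals $z_k\in\R^L$ converge to $x$.

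Let $p_k=\E s_k[0]$. By~\eqref{eq:condvar}, applied at the position that multiplies the largest entry of $z_k$,
\[
(1-\theta)\,p_k\|z_k\|_\infty^2\le a^2_{u_k}[0].
\]
On the other hand, $Lp_k\|z_k\|_\infty\ge|a^1_{u_k}|\to p|\hat x(0)|>0$. Dividing shows that $z_k$ is bounded. So every subsequence has a further subsequence along which $z_k\to x'$ and $s_k$ converges in law to a stationary binary process $s'$.

Condition~\eqref{eq:class} passes to the limit. Indeed, it is equivalent to $\E\{(\theta-s[0])h\}\ge0$ for all nonnegative functions $h$ of finitely many other entries. Moreover, $x'\ast s'\equiv_3u$, and $p'>0$ because $a_u^1\ne0$. Identifiability gives $x'=x$.

For part (b), define $b^4$ by replacing each power $y[i]^k$ in the empirical fourth autocorrelation by $\sigma^k\mathrm{He}_k(y[i]/\sigma)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. This expression has conditional mean $u[i]^k$. Then~\eqref{eq:noise} holds for $q=4$ with $(1+\sigma^4)/\sqrt N$ in place of $\epsilon_N$. The same argument and Proposition~\ref{prop:four} prove (b).

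\paragraph{The rate.} Let $\phi(t)=t^3/3-t^2/2$, and define
\[
\bar J_N(z)=\frac1N\sum_{i=0}^{N-1}\phi\big((z^{-1}\ast u)[i]\big),\qquad J(z)=\E\,\phi\big((z^{-1}\ast u)[0]\big).
\]
On a small closed ball around $x$, the sequence $z^{-1}$ and its first two derivatives in $z$ decay exponentially, uniformly in $z$. Expand $\bar J_N$ as in~\eqref{eq:J}; its coefficients are the $\bar a^q$, up to errors $O(|i|/N)$. By~\eqref{eq:noise}, $J_N-\bar J_N=O_P(\epsilon_N)$ in the $C^2$ norm on the ball. By dominated convergence, $\bar J_N\to J$ in the same norm.

We have $x^{-1}\ast u=s$ and $\dot\phi(s[i])=s[i]^2-s[i]=0$. Hence $\nabla\bar J_N(x)=0$ for every realization, and $\nabla J_N(x)=O_P(\epsilon_N)$. The Hessian $H$ of $J$ at $x$ is given by
\begin{equation}\label{eq:hess}
H(v,v)=\E\{(2s[0]-1)h_v^2\},\qquad h_v=(x^{-1}\ast v\ast s)[0].
\end{equation}
Here $H(x,x)=p>0$ and $H(x,v)=\E\{s[0]h_v\}$. If $v\ne0$ and $H(x,v)=0$, then Lemma~\ref{lem:key} and the positivity of $S$ give $H(v,v)\le(2\theta-1)\E h_v^2<0$. So $H$ is invertible.

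Shrink the ball, independently of $N$, so that with probability tending to one the map $z\mapsto z-H^{-1}\nabla J_N(z)$ has Lipschitz constant at most $1/2$ on it. This map moves $x$ by $O_P(\epsilon_N)$. With probability tending to one, it therefore has a unique fixed point in the ball, at distance $O_P(\epsilon_N)$ from $x$. Since the pilot is consistent, this critical point of $J_N$ equals $x_N$ with probability tending to one. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We reduce to a scalar moment-matching bound of the kind used for multi-reference alignment~\cite{bandeira}. Let $\tau=\sigma/\|\hat x\|_\infty$. In law, $\varepsilon=x\ast\varepsilon_1+\varepsilon_2$, where $\varepsilon_1$ is white Gaussian noise of variance $\tau^2$ and $\varepsilon_2$ is an independent stationary Gaussian process with spectral density $\sigma^2-\tau^2|\hat x|^2\ge0$. The data are thus a function of $\varepsilon_2$ and of $N+L-1$ independent variables $s[i]+\varepsilon_1[i]$.

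Replace each $s[i]$ by a Gaussian variable with the same mean and variance. The data become Gaussian, with a law that depends on $x$ only through $\hat x(0)$ and $|\hat x|$. This law is the same for $x$ and for its reversal, so it suffices to bound the effect of the replacement.

Let $f_1$ and $f_2$ be the densities of $s[i]+\varepsilon_1[i]$ before and after the replacement, and let $f_0$ be that of $\mathcal N(p,\tau^2)$. For $\tau\ge1$ we have $f_2\ge f_0/2$. Expanding in Hermite polynomials,
\[
\int_\R\frac{(f_1-f_2)^2}{f_2}\le2\int_\R\frac{(f_1-f_2)^2}{f_0}=2\sum_{k\ge3}\frac{(m_k-m_k')^2}{k!\,\tau^{2k}},
\]
where $m_k$ and $m_k'$ are the central moments of the Bernoulli and Gaussian variables. Since $|m_k|\le1$ and $m_k'^2\le4^{-k}k!$, the sum is $O(\tau^{-6})$. If $p=1/2$, the term $k=3$ vanishes and the sum is $O(\tau^{-8})$. The Kullback--Leibler divergence is at most this $\chi^2$ divergence and adds over the $N+L-1$ variables. Pinsker's inequality completes the proof. \qed

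\end{document}
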